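# Dimension-free and Instance-optimal Error Bounds for the Private Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Known error bounds for the differentially private generalized eigenvalue problem (GEP) are worst-case bounds, and without sparsity they grow linearly with the dimension. We give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm whose error adapts to the dataset in every seminorm. It needs no initial vector and no knowledge of the eigengap, and its sample-size condition does not involve the dimension. For the Euclidean angle, dense or sparse, it gains a factor $\mu^2\le1$ over the previous bounds, where $\mu$ is the largest projection of a sample on the eigenvector. For the features produced by Fisher's discriminant analysis with regularization $\xi$, it also replaces the dimension by an effective dimension that never exceeds $1/\xi$. For large enough samples we prove a lower bound around each individual dataset. Under mild spectral conditions it matches the upper bound up to an absolute constant, including the factor $\log(1/\delta)$.

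**Keywords:** Differential Privacy, Generalized eigenvalue, Instance optimality, Effective dimension

## 1. Introduction

Principal component analysis (PCA), Fisher's discriminant analysis (FDA) and sliced inverse regression (SIR) summarize a dataset by two matrices and project the samples on a direction determined by the pair.

**Definition 1 (GEP)** *Let $A,B\in\mathbb R^{d\times d}$ be symmetric with $B\succ0$. If $Av=\lambda Bv$ and $v\ne0$, then $v$ is a generalized eigenvector with generalized eigenvalue $\lambda$.*

The leading eigenvector maximizes $v^\top Av/v^\top Bv$. Since it depends on every sample, we want to release it under differential privacy (DP) (Dwork et al., 2006). For $n$ samples in the unit ball, Hu et al. (2023) did so given a good initial vector. Chen et al. (2025, Theorems 16 and 17) drop that requirement. With regularization ratio $\xi$ and failure probability $\beta$, they state that one minus the cosine between the output and the target is

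$$O\Big(\frac{d\log(d/\beta)\log(1/\delta)}{n^2\epsilon^2\xi^2}\Big),\qquad\text{or}\qquad \tilde O\Big(\frac{s\log d\,\log(1/\delta)}{n^2\epsilon^2}\Big)\ \text{ for an $s$-sparse target.}\tag{1}$$

Some dependence on the eigengap is necessary (Theorem 10), so we read (1) with a constant gap. We take the target to be the eigenvector of the regularized pair, because the shift caused by $\xi$ does not vanish as $n$ grows. Our main theorem also allows $\xi=0$.

The bounds (1) have two weaknesses. They charge every dataset for a sample aligned with the eigenvector, whether or not one is present. They also measure only the Euclidean angle, although a classifier sees the projected samples and is insensitive to errors in directions where the data hardly vary. Our contributions address both points.

- We bound the error of a single algorithm in every seminorm, in terms of the given dataset (Theorem 8). For a constant gap, $n\ge C\log(1/\delta)/(\epsilon\xi)$ samples suffice in any dimension.
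- In (1), we replace $d\log(d/\beta)$ by $\mu^2(d+\chi)$ and $s\log d$ by $\mu^2(s\log(ed/s)+\chi)$, where $\chi=O(\log\log n+\log(1/\beta))$. For the FDA features we further replace $d$ by an effective dimension $d_\xi\le\min\{d,1/\xi\}$, with no sparsity assumption (Theorem 9).
- We prove a lower bound in a neighborhood of each dataset, for the angle in any inner product, and give conditions under which it matches up to a constant (Theorem 10).

## 2. Related Works

Private GEP was studied by Hu et al. (2023) and Chen et al. (2025), and private SIR by Xia et al. (2024). Their rates are worst-case rates over a class of datasets or distributions.

More is known when $B=I$. Dwork et al. (2014) combine a test of the eigengap, in the style of Dwork and Lei (2009), with output perturbation. Hardt and Roth (2013) and d'Orsi and Novikov (2025) obtain coherence-dependent bounds under entrywise notions of adjacency. The closest results that protect whole samples are by Nguyen et al. (2026), for the leading component, and Le et al. (2026), for subspaces. Both gain a coherence factor for the Euclidean angle, up to polylogarithmic factors in $n$ and $d$. Neither treats a private matrix $B$. The idea of filtering samples with large projections, at a threshold chosen by the sparse vector technique, appears in Nguyen et al. (2026).

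Our overall design follows Brown et al. (2021, 2023, 2024) on private means and least squares: stable weights, a low-sensitivity outlier score, and Gaussian noise with a data-dependent covariance. Asi et al. (2025) attain local sensitivities for convex estimation problems. For the GEP we add a contraction that produces stable weights, and a noise covariance built from a shifted pencil. Local benchmarks for private estimation are studied by Asi and Duchi (2020) and Huang et al. (2021). Our lower bound applies the packing argument of Hardt and Talwar (2010) block by block.

## 3. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $C,c$ for positive absolute constants. The vector $g$ is standard Gaussian. For unit vectors, $\operatorname{dist}(y,z)=\min_\pm\|y\pm z\|$. For $W\succeq0$, let $\|y\|_W^2=y^\top Wy$ and $\sin_W(y,v)=\min_t\|ty-v\|_W/\|v\|_W$. For a seminorm $N$ and a matrix $X$, let $\|X\|_N=\max_{\|y\|\le1}N(Xy)$.

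A dataset $\mathcal D$ has $n\ge2$ samples $x_i\in\mathbb R^d$, where $d\ge2$ and $\|x_i\|\le1$. In FDA each sample has a label. Neighboring datasets differ in one sample, label included.

**Definition 2 (Differential Privacy)** *A law $P$ is $(\epsilon,\delta)$-close to $P'$ if $P(\mathcal O)\le e^\epsilon P'(\mathcal O)+\delta$ for all events $\mathcal O$. An algorithm is $(\epsilon,\delta)$-DP if this holds for its output laws on all neighboring datasets.*

**Lemma 3 (Dwork and Roth, 2014)**

*(a) Adding $\mathrm{Lap}(\Delta/\epsilon)$ noise to two numbers at distance at most $\Delta$ gives $(\epsilon,0)$-close laws.*

*(b) Add $\mathrm{Lap}(2/\epsilon)$ to a threshold and independent $\mathrm{Lap}(4/\epsilon)$ to each term of a sequence, and report the index of the first term below the threshold, if any. Sequences that differ termwise by at most 1 give $(\epsilon,0)$-close laws.*

*(c) On datasets differing in $k$ samples, an $(\epsilon,\delta)$-DP algorithm has $(k\epsilon,ke^{k\epsilon}\delta)$-close laws.*

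The next lemma is a form of the Gaussian comparison used by Brown et al. (2021, 2023).

**Lemma 4** *Let $\epsilon\le1$, $\delta\le1/4$, and let $G,G'$ be invertible. If $\|G(a-a')\|\le c\epsilon/\sqrt{\log(1/\delta)}$ and $\|G'G^{-1}-I\|_F\le c\epsilon/\log(1/\delta)$, then the law of $a+G^{-1}g$ is $(\epsilon,\delta)$-close to that of $a'+G'^{-1}g$.*

For weights $w_i\in[0,1]$ on a list of samples, with weighted mean $\bar x_w$, define

$$\Sigma(w)=\frac1n\sum_iw_i(x_i-\bar x_w)(x_i-\bar x_w)^\top,\qquad\Sigma(0)=0 .$$

Let $\Sigma_{\rm in}(w)$ be the sum of these matrices computed within each class. A dataset corresponds to unit weights. Two datasets are compared as weight vectors on the union of their samples.

**Principal Component Analysis (PCA).** Here $A=\Sigma$ and $B=I$, and we set $\xi=1$.

**Fisher's Discriminant Analysis (FDA).** Here $A=\Sigma-\Sigma_{\rm in}$ and $B=\Sigma_{\rm in}+\xi I$, with $0\le\xi\le1$. SIR with fixed slices as classes has the same eigenvectors.

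In both cases $A\succeq0$ and $A+B=\Sigma+\xi I$. For a dataset, $\operatorname{tr}\Sigma\le1$, so $\|A+B\|\le2$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the generalized eigenvalues, with $B$-orthonormal eigenvectors $\phi_i$, and put $\ell_i=\log(1+\lambda_i)$. Fix any index $j$. The target is $v=\phi_j/\|\phi_j\|$, and we write

$$\lambda=\lambda_j,\quad \ell=\ell_j,\quad b=v^\top Bv,\quad \gamma=\min\{1,\min_{i\ne j}|\ell_i-\ell|\},\quad \Gamma=\gamma\,\lambda_{\min}(B).$$

Thus $\gamma$ is a relative eigengap and $\gamma\xi\le\Gamma\le\gamma b$. If $B$ is singular we set $\Gamma=0$. The *coherence* is

$$\mu=\max\{1/n,\ \max_i|\langle x_i,v\rangle|\}\le1 .$$

Finally, define

$$M_t=B-e^{-t}(A+B),\qquad R_t=\sum_{i\ne j}\frac{\phi_i\phi_i^\top}{1-e^{\ell_i-t}},\qquad R=R_\ell,\qquad S=I-(1-\mu)vv^\top .$$

Suppose $\Gamma>0$ and $|t-\ell|\le\gamma/2$. Each denominator in $R_t$ then has modulus at least $1-e^{-\gamma/2}\ge\gamma/3$. Since $M_t\phi_i=(1-e^{\ell_i-t})B\phi_i$ and $\sum_i\phi_i\phi_i^\top=B^{-1}$, we have

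$$y=\frac{v^\top By}{b}\,v+R_tM_ty\quad\text{for all }y,\qquad\qquad\|R_t\|\le\frac3\Gamma.\tag{2}$$

## 4. Method

Let $0<\epsilon\le1$, $0<\beta\le1/2$, $L=1+\lceil\log_2n\rceil$ and $0<\delta\le\beta/L$. Put $\chi=\log(L/\beta)$, so that $1\le\chi\le\log(1/\delta)$. Our parameters are

$$\sigma=\frac{C_1\sqrt{\log(1/\delta)}}{n\epsilon},\quad K=\Big\lceil\frac{C_2\log(1/\delta)}{\epsilon}\Big\rceil,\quad \alpha=\frac{32}{\epsilon}\log\frac{16L}{\beta},\quad \eta=\frac{8K}n,\quad \Gamma_0=\frac{10^5K}n,$$

where first $C_1$ and then $C_2/C_1$ are chosen as large absolute constants. We begin with the sensitivities.

**Lemma 5** *For weights $w,w'$, let $h=\|w-w'\|_1/n$, $E_t=M_t(w)-M_t(w')$ and $\nu(y)=\max\{|\langle x_i,y\rangle|:w_i+w_i'>0\}$. Primes mark the quantities of $w'$.*

*(a) For $t\ge-1/2$, we have $\|E_t\|_F\le12h$, $\|E_ty\|\le12h\nu(y)$ and $|z^\top E_ty|\le12h\nu(z)\nu(y)$. The differences of $B$ and of $A+B$ satisfy these bounds with 4 in place of 12.*

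*(b) $|\Gamma-\Gamma'|\le20h$.*

*(c) If $\Gamma>0$ and $h\le\Gamma/100$, then $|\ell-\ell'|\le\gamma/2$ and*

$$\operatorname{dist}(v,v')\le\frac{60h\,\nu(v')}{\Gamma},\qquad|\ell-\ell'|\le\frac{Ch\,\nu(v')^2}{b},\qquad\Big|\frac{b'}b-1\Big|\le\frac{Ch}\Gamma .$$

Part (c) suggests noise proportional to $\mu$. However, a neighboring dataset may contain a sample with a large projection. That sample must be down-weighted, which in turn moves the eigenvector. Algorithm 1 resolves this circularity by iteration.

Call $\mathcal D$ *regular* if $\Gamma(\mathcal D)\ge2\Gamma_0$, which forces $K<n$. Let $\psi(t)=\min\{1,\max\{0,2-t\}\}$. For a radius $r\in(0,1]$ and a unit vector $y$, define

$$q(y)=\max\big\{2r,\ (K+1)\text{-th largest of the }|\langle x_i,y\rangle|\big\},\qquad w_i(y)=\psi\Big(\frac{|\langle x_i,y\rangle|}{q(y)}\Big).$$

At most $K$ weights are below 1. On a regular dataset, Lemma 5(b) therefore gives $\Gamma(w(y))\ge\Gamma_0$, and the eigenvector $F(y)=v(w(y))$ is defined up to sign.

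**Algorithm 1** Filter

**Input:** A regular dataset $\mathcal D$ and a radius $r$.

1. Start from $y=v(\mathcal D)$ and repeat $y\leftarrow F(y)$ for $\lceil\log_2(16K/r)\rceil$ rounds.
2. Let $k_r$ be the least $k\in\{0,\dots,K-1\}$ such that at most $k$ samples have $|\langle x_i,y\rangle|>r(1+k/K)$. If there is none, let $k_r=K$.
3. **Return** $w=w(y)$ and $k_r$.

**Theorem 6** *On regular datasets, Algorithm 1 has the following properties.*

*(a) If $r\ge\mu$, then $k_r=0$. If $k_r<K$, then at most $k_r$ weights are below 1.*

*(b) On neighboring datasets, $|k_r-k_r'|\le1$.*

*(c) If moreover $k_r,k_r'<K$, then $\|w-w'\|_1\le5$, and $\nu(v(w))$ and $\nu(v(w'))$ are at most $5r$.*

Algorithm 2 selects the radius privately and releases the eigenvalue. It then adds noise shaped by the inverse of the shifted pencil. The shift $\eta$ keeps this inverse stable in Frobenius norm, so the dimension does not enter the privacy analysis.

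**Algorithm 2** Resolvent Perturbation

**Input:** A dataset $\mathcal D$, an index $j$, and $\xi,\epsilon,\delta,\beta$.

1. If $\Gamma(\mathcal D)+\mathrm{Lap}(160/(n\epsilon))<3\Gamma_0$, **return** $\perp$.
2. Draw $Z\sim\mathrm{Lap}(8/\epsilon)$. Run Algorithm 1 for $r=2^{1-L},\dots,\frac12,1$. Keep the first $r$ with $k_r+\mathrm{Lap}(16/\epsilon)\le\alpha+Z$, together with its weights $w$.
3. Set $\tau=\ell(w)+\sigma r^2g_0/b(w)$, where $g_0\sim\mathcal N(0,1)$.
4. Let $u$ be a unit eigenvector of the symmetric matrix $M_\tau(w)$ for its eigenvalue of least modulus, with a uniformly random sign. Set $Y=u+\sigma r\,(M_\tau(w)+\eta I)^{-1}g$.
5. **Return** $\hat\phi=Y/\|Y\|$.

Any step that is undefined returns $\perp$. This includes Step 2 on an irregular dataset. The algorithm computes $O(\log^2n)$ weighted covariance pairs and eigendecompositions, which we treat as exact.

**Theorem 7** *Algorithm 2 is $(\epsilon,\delta)$-DP on all datasets.*

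All proofs are in the Supplementary Material.

## 5. Error Estimation

An eigenvector is determined only up to scale. We compare $v$ with the multiple $\hat v$ of $\hat\phi$ that satisfies $v^\top B\hat v=b$. In this section all quantities refer to the unweighted dataset.

**Theorem 8 (Main theorem)** *Suppose $\Gamma\ge4\Gamma_0$, which holds when $n\ge C\log(1/\delta)/(\epsilon\Gamma)$. Let $N$ be any seminorm, possibly depending on $\mathcal D$. With probability at least $1-\beta$, Algorithm 2 returns a vector, $|\tau-\ell|\le\mu^2K/(nb)\le\gamma/2$, and*

$$N(\hat v-v)\le\frac{C\mu\sqrt{\log(1/\delta)}}{n\epsilon}\Big(\mathbb E_g\,N(R_\tau Sg)+\sqrt\chi\,\|R_\tau S\|_N\Big).\tag{3}$$

*If also $K/n\le\Gamma^2$, then $R_\tau$ may be replaced by $R$.*

The algorithm does not know $N$. Three choices of $N$ give the improvements over (1).

**Theorem 9** *Suppose $\Gamma\ge4\Gamma_0$. Each of the following holds with probability at least $1-\beta$.*

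*(a) (Euclidean angle)*

$$1-|\langle\hat\phi,v\rangle|\le\frac{C\mu^2\big(\operatorname{tr}B^{-2}+\chi\|B^{-1}\|^2\big)\log(1/\delta)}{n^2\epsilon^2\gamma^2}\le\frac{C\mu^2(d+\chi)\log(1/\delta)}{n^2\epsilon^2\Gamma^2}.$$

*(b) (Sparse target) If $v$ is $s$-sparse and $\hat\phi_s$ is the normalized truncation of $\hat\phi$ to its $s$ entries of largest modulus, then*

$$1-|\langle\hat\phi_s,v\rangle|\le\frac{C\mu^2\big(s\log(ed/s)+\chi\big)\log(1/\delta)}{n^2\epsilon^2\Gamma^2}.$$

*(c) (Features) Let $\xi,\lambda>0$ and $d_\xi=\operatorname{tr}\big(\Sigma(\Sigma+\xi I)^{-1}\big)\le\min\{d,1/\xi\}$. Then*

$$\sin_\Sigma^2(\hat\phi,v)\le\frac{C(1+\lambda)\mu^2}{v^\top\Sigma v}\cdot\frac{(d_\xi+\chi)\log(1/\delta)}{n^2\epsilon^2\gamma^2\xi}\le C\Big(1+\frac1\lambda\Big)\frac{\mu^2(d_\xi+\chi)\log(1/\delta)}{n^2\epsilon^2\gamma^2\xi^2}.$$

The left side of (c) is one minus the squared correlation between the private features $\langle x_i,\hat\phi\rangle$ and the non-private features $\langle x_i,v\rangle$. Its bound stays finite as $d\to\infty$. For a constant gap and $d\ge\log(1/\delta)$, the sample-size condition loses nothing against the dense bound in (1), which is at least a constant whenever the condition fails.

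We next show that the dependence on the dataset in (3) is necessary. Fix $W\succeq0$ with $v^\top Wv=1$, and let $W_\perp=W-Wvv^\top W$. Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $SRW_\perp RS$. Put $\kappa=\lambda/(1+\lambda)$ for FDA and $\kappa=1/(1+\lambda)\ge1/2$ for PCA.

**Theorem 10** *Suppose $\Gamma,\kappa>0$ and $p_0=\lfloor\frac15\log(\epsilon/\delta)\rfloor\ge1$. Let $\Omega=\max_{1\le p\le p_0}p\sum_{i\ge p}\omega_i$.*

*(a) If $n\epsilon\ge C\|W\|^{1/2}\log(1/\delta)/\Gamma^2$, then with probability at least $1-2\beta$,*

$$\sin_W^2(\hat\phi,v)\le\frac{C\mu^2\log(1/\delta)}{n^2\epsilon^2}\Big(\sum_i\omega_i+\chi\omega_1\Big).$$

*(b) Let $n\epsilon\ge C\|W\|^{1/2}d^2/(\kappa\Gamma^3)$. For every $(\epsilon,\delta)$-DP algorithm $\mathcal M$ there is a dataset $\mathcal D'$ that differs from $\mathcal D$ in at most $2d/\epsilon$ samples, has $\mu'\le2\mu$ and $\Gamma'\ge\Gamma/2$, and satisfies, with probability at least $1/3$,*

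$$\sin_W^2(\mathcal M(\mathcal D'),v')\ge\frac{c\,\kappa^2\mu^2\,\Omega}{n^2\epsilon^2}.$$

Part (b) applies even to algorithms designed for $\mathcal D$ and $W$. Since $\Omega\ge\sum_i\omega_i$, the two bounds are always within a factor $C\chi\log(1/\delta)/\kappa^2$.

Now suppose $\delta\le\epsilon^2$ and $\sum_i\omega_i\ge2p_0\omega_1$, so that the error is spread over at least about $\log(1/\delta)$ directions. Then $\Omega\ge\frac{p_0}2\sum_i\omega_i$ and $p_0\ge\frac1{20}\log(1/\delta)\ge\frac{\chi}{20}$. The ratio of the bounds drops to $C/\kappa^2$. This is an absolute constant for FDA with $\lambda$ bounded below, and for PCA.

## 6. Comparisons

An explicit dataset shows the size of the gain. Take samples $(ye_1+z)/(2\sqrt d)$ with label $y=\pm1$. Here $z$ runs over the rows of a normalized Hadamard matrix restricted to $d$ non-constant columns, and each pair $(y,z)$ appears equally often. For FDA with $\xi=1/(4d)$ and $j=1$,

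$$A=\frac{e_1e_1^\top}{4d},\qquad B=\frac I{2d},\qquad\lambda=\frac12,\qquad\mu^2=\frac1d,\qquad R=6d\,(I-e_1e_1^\top).$$

Let $d\ge\log(1/\delta)$. The dense bound in (1) has order $d^3\log(d/\beta)\log(1/\delta)/(n\epsilon)^2$. Theorem 9(a) and (c) give $d^2\log(1/\delta)/(n\epsilon)^2$. For $\delta\le e^{-5}\epsilon^2$ and large $n$, Theorem 10(b) shows that this order is optimal for both losses. If we append zero coordinates, the dense bound in (1) grows without limit, while Theorem 9(c) does not change.

## 7. Conclusions

The cost of privacy for a generalized eigenvector is governed by the coherence $\mu$ and the matrix $RS$. This gives smaller Euclidean errors than (1), and a dimension-free guarantee for discriminant features that needs no sparsity. Two limitations remain. The lower bound requires more samples than the upper bound. Also, we treat one simple eigenvalue at a time: several eigenvectors can be released by composition, but we do not cover subspaces with clustered eigenvalues.

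## Supplementary Material

In Sections A–D, the constants $C$ do not depend on $C_1$ or $C_2$.

### A. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Apply the map $x\mapsto G(x-a)$. The two laws become $\mathcal N(0,I)$ and $\mathcal N(\theta,(I+V)^{-1})$, where $\theta=G(a'-a)$ and $I+V=(G'G^{-1})^\top G'G^{-1}$. We have $\|V\|_F\le3c\epsilon/\log(1/\delta)$. Twice the log density ratio at $g$ equals

$$(g^\top Vg-\operatorname{tr}V)+(\operatorname{tr}V-\log\det(I+V))-2\theta^\top(I+V)g+\theta^\top(I+V)\theta .$$

By the Hanson–Wright inequality and the Gaussian tail bound, with probability $1-\delta$ this is at most

$$C\big(\|V\|_F\log(1/\delta)+\|V\|_F^2+\|\theta\|\sqrt{\log(1/\delta)}+\|\theta\|^2\big).$$

For small $c$ this is at most $\epsilon$. ∎

**Proof of Lemma 5.** (a) Differentiation gives $\partial\Sigma/\partial w_i=aa^\top/n$ with $a=x_i-\bar x_w$. Along the segment from $w$ to $w'$, each weight that varies has $\|a\|\le2$ and $|\langle a,y\rangle|\le2\nu(y)$. Integrating proves the bounds with constant 4 for $\Sigma$, and summing over classes proves them for $\Sigma_{\rm in}$. Finally, $4(1+e^{1/2})\le12$.

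(b) Let $\underline\lambda$ be the smaller of $\lambda_{\min}(B)$ and $\lambda_{\min}(B')$. These two numbers differ by at most $4h$, which settles the case $\underline\lambda=0$.

Otherwise, for unit $y$, the logarithms of $y^\top By$ and $y^\top(A+B)y$ each change by at most $4h/\underline\lambda$. The numbers $e^{\ell_i}$ are the eigenvalues of the pair $\{A+B,B\}$, so the Courant–Fischer theorem gives

$$|\ell_i-\ell_i'|\le8h/\underline\lambda.\tag{4}$$

Hence $|\Gamma-\Gamma'|\le\underline\lambda|\gamma-\gamma'|+4h\le20h$.

(c) Here $\Gamma'>0$ and $\underline\lambda\ge0.96\,\lambda_{\min}(B)$, so (4) gives $|\ell-\ell'|\le\gamma/2$. Write $\nu=\nu(v')\le1$. Since $M_{\ell'}(w)v'=E_{\ell'}v'$, equation (2) gives

$$v'=c_0v+z,\qquad c_0=v^\top Bv'/b,\qquad z=R_{\ell'}E_{\ell'}v',\qquad\|z\|\le36h\nu/\Gamma .$$

Thus $\operatorname{dist}(v,v')\le\sqrt2\|z\|\le60h\nu/\Gamma$. It follows that $\nu(v)\le2\nu$. Also $\big||c_0|-1\big|\le\|z\|\le0.36$.

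Next, $(1-e^{\ell-\ell'})c_0b=v^\top E_{\ell'}v'$, which has modulus at most $24h\nu^2$. This gives the bound on $|\ell-\ell'|$.

Finally, $v'^\top Bv'=c_0^2b+z^\top Bz$, and

$$z^\top Bz\le\frac{9\|E_{\ell'}v'\|^2}{\gamma^2\lambda_{\min}(B)}\le\Big(\frac{36h}\Gamma\Big)^2b .$$

Together with $|b'-v'^\top Bv'|\le4h\le4hb/\Gamma$, this bounds $|b'/b-1|$. ∎

### B. Proof of Theorem 6

**The weights are Lipschitz.** Let $\varrho=\operatorname{dist}(y,z)$. The absolute projections, and hence $q$, change by at most $\varrho$ between $y$ and $z$. For $a\ge0$ we claim that

$$|\psi(a/q(y))-\psi(a/q(z))|\le2\varrho/q(z).$$

If $a\le2q(y)$, the two arguments differ by at most this amount. If $a>2q(y)$, the first term is zero and $a/q(z)\ge2-2\varrho/q(z)$. This proves the claim.

Changing $a$ by $\varrho$ adds at most $\varrho/q(z)$. At most $2K$ weights differ, so

$$\|w(y)-w(z)\|_1\le2K\min\{1,\,3\varrho/q(z)\}.\tag{5}$$

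**The iteration contracts.** By Lemma 5(c), every $F(y)$ is within distance $1/2$ of $v(\mathcal D)$. With the sign chosen accordingly, $F$ maps the closed spherical cap of that radius continuously into itself. By Brouwer's theorem it has a fixed point $y_*$.

Let $\varrho=\operatorname{dist}(y,y_*)$ and $q_*=q(y_*)$. A sample with positive weight in $w(y)$ or $w(y_*)$ has $|\langle x_i,y_*\rangle|\le2q_*+3\varrho$. Apply Lemma 5(c) with $w'=w(y_*)$, whose eigenvector is $y_*$. By (5),

$$\operatorname{dist}(F(y),y_*)\le\frac{120K}{n\Gamma_0}\min\Big\{1,\frac{3\varrho}{q_*}\Big\}(2q_*+3\varrho)\le\frac{1080K}{n\Gamma_0}\,\varrho\le\frac\varrho2.\tag{6}$$

From now on, $y$ is the final iterate and $\iota=r/(8K)$. By (6), $\operatorname{dist}(y,y_*)\le\iota$ and $\operatorname{dist}(y,F(y))\le3\iota/2$.

**Part (a).** If $r\ge\mu$, all weights at $v(\mathcal D)$ equal 1. The iteration stays there, so $k_r=0$. If $k_r<K$, at most $k_r$ projections exceed $2r$, and only those samples can lose weight.

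**Part (b).** By symmetry it suffices to prove $k_r'\le k_r+1$ when $k_r<K$. At most $K-1$ samples of $\mathcal D$ have $|\langle x_i,y\rangle|>2r$, and hence at most $K$ samples of $\mathcal D'$ do. Thus $q(y)=q'(y)=2r$.

Consequently $w(y)$ and $w'(y)$ differ only at the two exchanged samples. On their supports, $|\langle x_i,F(y)\rangle|\le4r+3\iota/2\le5r$. Lemma 5(c) gives

$$\operatorname{dist}(F(y),F'(y))\le600r/(n\Gamma_0)\le\iota .$$

By (6) for $\mathcal D'$, we have $\operatorname{dist}(y,y_*')\le\frac52\iota+\frac12\operatorname{dist}(y,y_*')$. Therefore $\operatorname{dist}(y,y')\le6\iota<r/K$.

A common sample with $|\langle x_i,y'\rangle|>r(1+(k_r+1)/K)$ thus has $|\langle x_i,y\rangle|>r(1+k_r/K)$. There are at most $k_r$ such samples, and $\mathcal D'$ has one further sample. Hence $k_r'\le k_r+1$.

**Part (c).** By (5) for $\mathcal D'$,

$$\|w(y)-w'(y')\|_1\le2+2K\cdot\frac{3r/K}{2r}=5 .$$

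Each sample in either support has absolute projection below $4r$ on $y$ or on $y'$. Both $F(y)$ and $F'(y')$ lie within $7.5\iota\le r$ of both $y$ and $y'$. This gives the bound $5r$. ∎

### C. Proof of Theorem 7

**Lemma 11** *Consider weights with $\Gamma\ge\Gamma_0$, and suppose $\zeta=b|\tau-\ell|\le2K/n$. Then $M_\tau$ has an eigenvalue $m$ with $|m|\le2\zeta\le\eta/2$, and its other $d-1$ eigenvalues have modulus at least $\Gamma_0/3$. The unit eigenvector $u$ for $m$ satisfies $\operatorname{dist}(u,v)\le10\zeta/\Gamma_0$, and $H=M_\tau+\eta I$ satisfies $\|H^{-1}\|\le2/\eta$.*

**Proof.** Since $b\ge\Gamma/\gamma$, we have $|\tau-\ell|\le\gamma/2$. For $\tau\ne\ell$,

$$M_\tau^{-1}=\frac{vv^\top}{b(1-e^{\ell-\tau})}+R_\tau .$$

The first term has rank one and norm at least $1/(1.3\zeta)$. The second has norm at most $3/\Gamma_0$. By Weyl's inequality, $M_\tau^{-1}$ has one eigenvalue of modulus at least $1/(2\zeta)$, and the others have modulus at most $3/\Gamma_0$. The case $\tau=\ell$ follows by continuity.

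By (2), $\operatorname{dist}(u,v)\le3\sqrt2|m|/\Gamma_0\le10\zeta/\Gamma_0$. Every eigenvalue of $H$ has modulus at least $\eta/2$. ∎

Fix neighbors $\mathcal D,\mathcal D'$. We analyze the transcript consisting of the test result, $r$, $\tau$ and $Y$. The weights are a deterministic function of the dataset and $r$. Call a transcript *bad* if one of the following occurs, in this order.

1. The test passes although $\mathcal D$ or $\mathcal D'$ is irregular. Then $\Gamma(\mathcal D)<2\Gamma_0+40/n$, so under $\mathcal D$ this has probability at most $e^{-K\epsilon/160}$.
2. The chosen radius has $k_r(\mathcal D)\ge K-1$. One of $L+1$ Laplace variables must then exceed $K/4$ in modulus, which has probability at most $(L+1)e^{-K\epsilon/64}$.
3. $b(w)|\tau-\ell(w)|>r^2K/n$. This requires $|g_0|>(C_2/C_1)\sqrt{\log(1/\delta)}$.

Since $L\le1/\delta$, the total probability under $\mathcal D$ is at most $\delta/2$ for large $C_2/C_1$. We now compare the two runs step by step, given a prefix that is not bad.

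**Steps 1 and 2.** The sensitivity of $\Gamma$ is at most $40/n$ by Lemma 5(b), and the scores differ by at most 1 by Theorem 6(b). By Lemma 3, each step gives $(\epsilon/4,0)$-close laws.

**Step 3.** Both scores are below $K$, so Theorem 6(c) applies. Let unprimed and primed quantities refer to $w$ and $w'$. Lemma 5(c) gives $b|\ell-\ell'|\le Cr^2/n$ and $|b'/b-1|\le C/K$. Lemma 4 with $G=b/(\sigma r^2)$ shows that the laws of $\tau$ are $(\epsilon/4,\delta/4)$-close.

**Step 4.** The same estimates give $b'|\tau-\ell'|\le2r^2K/n$, so Lemma 11 applies to both runs. In particular, $\operatorname{dist}(u',v')\le r$ and $\nu(u')\le6r$. By Lemma 5(a), the matrix $E=H-H'$ satisfies

$$\|H'H^{-1}-I\|_F\le\frac{60}n\cdot\frac2\eta=\frac{15}K,\qquad\|Eu'\|\le\frac{360r}n .$$

Choose signs so that $u'=c_0u+z$ with $c_0\ge0$ and $z\perp u$. Put $M=M_\tau(w)$. Projecting $(M-m'I)u'=Eu'$ on $u^\perp$ gives

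$$\eta\|z\|\le\|(M-m'I)z\|\le\|Eu'\| .$$

We also have $1-c_0\le\|z\|$ and

$$H(u'-u)=(c_0-1)(m+\eta)u+(M-m'I)z+(m'+\eta)z .$$

Hence $\|H(u'-u)\|\le4\|Eu'\|\le1440r/n$. Lemma 4 with $G=H/(\sigma r)$ gives $(\epsilon/4,\delta/4)$-closeness for the means $u,u'$, and likewise for $-u,-u'$. Averaging over the sign preserves it.

**Composition.** If $P$ is $(\epsilon_0,\delta_0)$-close to $P'$, then the measure $\min\{P,e^{\epsilon_0}P'\}$ has mass at least $1-\delta_0$. Multiply these conditional measures over the four steps, discarding bad transcripts. The product has mass at least $1-\delta$. It is dominated by the transcript law under $\mathcal D$, and by $e^\epsilon$ times the law under $\mathcal D'$. So the two laws are $(\epsilon,\delta)$-close. ∎

### D. Proof of Theorem 8

Put $\bar\sigma=\sigma\sqrt\chi$. Then $\alpha/n\le C\bar\sigma$ and $\bar\sigma\le(C_1/C_2)K/n$.

**Steps 1–3.** With probability at least $1-3\beta/8$, the test passes, all Laplace variables in Step 2 have modulus at most $\alpha/2$, and $|g_0|\le C\sqrt\chi$. Fix such an outcome.

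By Theorem 6(a), Step 2 stops no later than the first radius that is at least $\mu$. Hence $r\le2\mu$, and

$$h=\|w-\mathbf 1\|_1/n\le2\alpha/n\le\min\{C\bar\sigma,\,K/n\}.$$

Lemma 5(c) with $w'=\mathbf 1$ gives

$$\operatorname{dist}(v(w),v)\le60h\mu/\Gamma_0,\qquad b\le Cb(w),\qquad b|\ell(w)-\ell|\le C\mu^2\bar\sigma .$$

Also $b(w)|\tau-\ell(w)|\le C\mu^2\bar\sigma\le\mu^2K/n$. For large $C_2/C_1$, these bounds give $|\tau-\ell|\le\mu^2K/(nb)\le\gamma/2$.

Apply Lemma 11 to $w$, with $H=M_\tau(w)+\eta I$. The theorem does not depend on the sign of $v$, so we align $v$ with $u$. Then

$$|m|\le C\mu^2\bar\sigma,\qquad\|u-v\|\le\mu/100,\qquad\max_i|\langle x_i,u\rangle|\le2\mu .$$

**The residual of $Y$.** Let $M_\tau=M_\tau(\mathbf 1)$ and $E=M_\tau-M_\tau(w)$. Then $M_\tau Y=f+\sigma rTg$, where

$$f=mu+Eu,\qquad T=(I-\eta H^{-1})+EH^{-1}.$$

Lemma 5(a) gives $\|f\|\le C\mu\bar\sigma$, $|v^\top f|\le C\mu^2\bar\sigma$ and $\|T\|\le3+24h/\eta\le6$. Since $(I-\eta H^{-1})u=\frac m{m+\eta}u$, we also have

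$$\|v^\top T\|\le\frac{2|m|}\eta+3\|u-v\|+\frac{24h\mu}\eta\le C\mu .$$

For any $X$, $\|S^{-1}X\|\le\|X\|+\|v^\top X\|/\mu$. So (2) yields

$$Y-c_0v=R_\tau S\,(\tilde f+\sigma\mu\,\tilde Tg),\qquad\|\tilde f\|\le C\mu\bar\sigma,\qquad\|\tilde T\|\le C,\tag{7}$$

where $c_0=v^\top BY/b$, and $\tilde f,\tilde T$ do not depend on $g$.

**Concentration.** For any matrices $X,U$,

$$\mathbb EN(XUg)\le\|U\|\,\mathbb EN(Xg).\tag{8}$$

Indeed, $\|U\|g$ is distributed as $Ug$ plus an independent centered Gaussian vector, and Jensen's inequality applies. The function $g\mapsto N(R_\tau S\tilde Tg)$ is $C\|R_\tau S\|_N$-Lipschitz. By (7), (8) and Gaussian concentration, with probability at least $1-\beta/8$,

$$N(Y-c_0v)\le C\mu\sigma\big(\mathbb EN(R_\tau Sg)+\sqrt\chi\,\|R_\tau S\|_N\big).\tag{9}$$

To control the scale, write

$$c_0=v^\top u+\sigma r\,v^\top H^{-1}g-v^\top(Y-c_0v).$$

The first term is at least $0.99$. With probability at least $1-\beta/4$, the second has modulus at most $C\bar\sigma/\eta$ and the third at most $C\bar\sigma/\Gamma$; for the third we use (9) with the seminorm $|v^\top\cdot|$. Both are below $0.1$ for large $C_2/C_1$. Thus $c_0\ge1/2$, and $\hat v-v=(Y-c_0v)/c_0$ satisfies (3).

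**Replacing $R_\tau$ by $R$.** Equation (2) and $R_tBv=0$ give, for $|t-\ell|\le\gamma/2$,

$$R-R_t=R(M_t-M_\ell)R_t=(e^{-\ell}-e^{-t})\,R(A+B)R_t.\tag{10}$$

The range of $(A+B)R_\tau$ lies in $v^\perp$, where $S$ is the identity. Hence $R_\tau S=RSU$ with

$$U=I-(e^{-\ell}-e^{-\tau})(A+B)R_\tau S .$$

If $K/n\le\Gamma^2$, then $|\tau-\ell|\le\Gamma$, so $\|U\|\le13$. Now apply (8). ∎

### E. Proof of Theorem 9

Write $R_\tau=\Phi D\Phi^\top$, where $\Phi=(\phi_1,\dots,\phi_d)$ and $D$ is diagonal with $\|D\|\le3/\gamma$. Recall that $\Phi\Phi^\top=B^{-1}$ and $\|S\|\le1$. For unit $y$ and any real $t$, we have $1-|\langle y,v\rangle|\le1-\langle y,v\rangle^2\le\|ty-v\|^2$.

(a) Take $N=\|\cdot\|$ in (3). Then $\|R_\tau S\|\le3\|B^{-1}\|/\gamma$, and

$$\mathbb E\|R_\tau Sg\|^2\le\|R_\tau\|_F^2=\sum_{i,k}D_{ii}D_{kk}\langle\phi_i,\phi_k\rangle^2\le\frac9{\gamma^2}\operatorname{tr}B^{-2}.$$

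(b) Take $N(y)=\max_{|J|\le2s}\|y_J\|$. Gaussian concentration and a union bound over $J$ give $\mathbb EN(g)\le C\sqrt{s\log(ed/s)}$. By (8), $\mathbb EN(R_\tau Sg)\le(3/\Gamma)\,\mathbb EN(g)$. Also $\|R_\tau S\|_N\le3/\Gamma$.

Let $z$ be the truncation of $\hat v$, and let $J$ be the union of the supports of $z$ and $v$. Then $z$ is a best $s$-sparse approximation of $\hat v_J$. Hence $\|z-v\|\le2\|\hat v_J-v\|\le2N(\hat v-v)$.

(c) Take $N=\|\cdot\|_\Sigma$. The vectors $e^{-\ell_i/2}(A+B)^{1/2}\phi_i$ are orthonormal, and for $i\ne j$,

$$\frac{e^{\ell_i/2}}{|1-e^{\ell_i-\tau}|}=\frac{e^{\tau/2}}{2\sinh(|\ell_i-\tau|/2)}\le\frac{2e^{\tau/2}}\gamma .$$

Therefore $\|(A+B)^{1/2}R_\tau\|^2\le8(1+\lambda)/(\gamma^2\xi)$. The matrix $\Sigma^{1/2}(A+B)^{-1/2}$ has squared Frobenius norm $d_\xi$ and operator norm at most 1. So

$$\mathbb EN(R_\tau Sg)^2\le\frac{8(1+\lambda)d_\xi}{\gamma^2\xi},\qquad\|R_\tau S\|_N^2\le\frac{8(1+\lambda)}{\gamma^2\xi}.$$

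Insert these in (3), square, and divide by $v^\top\Sigma v$. The last inequality in (c) follows from $v^\top\Sigma v\ge v^\top Av=\lambda b\ge\lambda\xi$. ∎

### F. Proof of Theorem 10

Note that $W_\perp v=0$, $0\preceq W_\perp\preceq W$, $\|W\|\ge1$ and $\Gamma\le2$. Put $G=W_\perp^{1/2}RS$, so that $G^\top G$ has eigenvalues $\omega_i$.

**Part (a).** The hypothesis gives $\Gamma\ge4\Gamma_0$ and $K/n\le\Gamma^2$. Since $\|Wv\|\le\|W\|^{1/2}$, Theorem 8 with $N(y)=|v^\top Wy|$ gives $v^\top W\hat v\ge1/2$. Then $\sin_W(\hat v,v)\le2\|\hat v-v\|_{W_\perp}$. Apply Theorem 8 again with $N=\|\cdot\|_{W_\perp}$.

**Part (b).** We may assume $\Omega>0$. Let $p\le d$ attain the maximum defining $\Omega$, and put $k=\lfloor p/\epsilon\rfloor$.

*Construction.* Split the ordered orthonormal eigenvectors of $G^\top G$ into $\lfloor d/p\rfloor$ consecutive blocks of size $p$, ignoring any remainder. In the unit ball of the span of block $t$, fix a maximal $1/30$-separated set $\Theta_t$. By volume, $|\Theta_t|\ge30^p$. For $\theta=\sum_t\theta_t$ with $\theta_t\in\Theta_t$, define

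$$a_t=\frac{S(2v+\theta_t)}{3\sqrt{2+\langle v,\theta_t\rangle}} .$$

Then $\|a_t\|\le1$, $|\langle a_t,v\rangle|\le\mu$ and $a_ta_t^\top v=\mu S(2v+\theta_t)/9$.

Reserve $2k$ positions of $\mathcal D$ for each block, at most $2d/\epsilon\le n$ in all. Fill those of block $t$ with $k$ copies each of $a_t$ and $-a_t$, all with one fixed label. Call the result $\mathcal D_\theta$, and mark its quantities by primes.

Lemma 5 applies with $h\le4d/(n\epsilon)$, and gives $\Gamma'\ge\Gamma/2$. Using part (c) in both directions and aligning signs, we get

$$\|v'-v\|\le Ch\mu/\Gamma\le\mu,\qquad\nu(v')\le2\mu,\qquad|\ell'-\ell|\le Ch/\Gamma .$$

In particular, $\mu'\le2\mu$.

*Linearization.* Let $E_t=M_t(\mathcal D)-M_t(\mathcal D_\theta)$. The overall mean and the class means of $\mathcal D_\theta$ do not depend on $\theta$. So $\theta$ enters $\Sigma$ and $\Sigma_{\rm in}$ only through the term $\frac{2k}n\sum_ta_ta_t^\top$. Consequently,

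$$E_\ell v=f_0+\varsigma S\theta,\qquad|\varsigma|=\frac{2k\kappa\mu}{9n}\ge\frac{p\kappa\mu}{9n\epsilon},$$

where $f_0$ and $\varsigma$ do not depend on $\theta$.

By (2), $W_\perp^{1/2}v'=W_\perp^{1/2}R_{\ell'}E_{\ell'}v'$. Equation (10) gives $\|R_{\ell'}-R\|\le Ch/\Gamma^3$. Lemma 5(a) gives $\|E_{\ell'}v'\|\le Ch\mu$ and $\|E_{\ell'}v'-E_\ell v\|\le Ch^2\mu/\Gamma$. Moreover, $\|v'-v\|_W\le C\|W\|^{1/2}h/\Gamma\le1/2$. So the vector $\bar v=v'/\|v'\|_W$ satisfies

$$\big\|W_\perp^{1/2}\bar v-f_1-\varsigma G\theta\big\|\le C\|W_\perp\|^{1/2}\|W\|^{1/2}\,\frac{h^2\mu}{\Gamma^3},\qquad f_1=W_\perp^{1/2}Rf_0.\tag{11}$$

Since $v^\top M_\ell=0$, we have $SM_\ell=M_\ell$, and (2) gives $W_\perp^{1/2}=GM_\ell$. Thus $\|W_\perp\|\le4\omega_1\le4\Omega$. By the hypothesis on $n$, the right side of (11) is at most $c'\kappa\mu\sqrt\Omega/(n\epsilon)$, where $c'$ can be made as small as we like.

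*Decoding.* Given an output of $\mathcal M$, rescale it to a vector $y$ with $\|y\|_W=1$ and $y^\top Wv\ge0$. If the output is $\perp$ or has zero seminorm, take $y=0$. We claim that

$$\|y-\bar v\|_W\le4\sin_W(y,v').\tag{12}$$

This is clear if the sine is at least $1/2$. Otherwise one of $\pm y$ makes a $W$-angle below $\pi/6$ with $\bar v$. Since $\bar v$ makes an angle of at most $\pi/6$ with $v$, that vector is $+y$, and (12) follows.

Let $\hat\theta$ be the least-norm minimizer of $\|W_\perp^{1/2}y-f_1-\varsigma G\hat\theta\|$. It depends only on the output. Let $\hat\theta_t$ be its projection on block $t$. By Pythagoras,

$$\|W_\perp^{1/2}y-f_1-\varsigma G\theta\|^2\ge\varsigma^2\|G(\hat\theta-\theta)\|^2\ge\varsigma^2\sum_t\omega_{tp}\|\hat\theta_t-\theta_t\|^2.\tag{13}$$

*Packing.* Draw the $\theta_t$ independently and uniformly, and condition on all blocks except block $t$. The events $\|\hat\theta_t-z\|<1/60$, for $z\in\Theta_t$, are disjoint. The corresponding datasets differ in at most $2k\le2p/\epsilon$ samples. Comparing each with one fixed member by Lemma 3(c) gives

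$$\Pr\big[\|\hat\theta_t-\theta_t\|<1/60\big]\le\frac{e^{2p}}{30^p}+\frac{2p}\epsilon e^{2p}\delta\le\frac14+2pe^{-3p}\le\frac12 .$$

Let $X$ be the sum of $\omega_{tp}$ over the blocks with $\|\hat\theta_t-\theta_t\|\ge1/60$, and let $X_{\max}=\sum_t\omega_{tp}$. Then $\mathbb EX\ge X_{\max}/2$, so $X\ge X_{\max}/4$ with probability at least $1/3$. Hence the same holds for some fixed $\theta$.

Since the $\omega_i$ are non-increasing, $X_{\max}\ge\frac1p\sum_{i\ge p}\omega_i=\Omega/p^2$. On the event above, the right side of (13) is therefore at least $c\kappa^2\mu^2\Omega/(n\epsilon)^2$. Taking $c'$ small in (11) gives

$$\|y-\bar v\|_W\ge\|y-\bar v\|_{W_\perp}\ge\frac{c\,\kappa\mu\sqrt\Omega}{n\epsilon},$$

and (12) completes the proof. ∎
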